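# Gradient descent avoids strict saddles without stabilizing its line-search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muşat and Boumal showed that gradient descent (GD) with Armijo backtracking avoids the strict saddles of any $C^2$ cost function, provided the line-search is modified so that its step size becomes constant along convergent trajectories. We prove the same guarantee for an unmodified method: the common line-search that starts from the previous step size times a growth factor $\gamma>1$. Its step sizes never settle and may be unbounded. We restrict the parameters of the line-search, but not the cost function, whose saddles may be degenerate and non-isolated.

The proof also covers a line-search that restarts afresh at every iteration, if its initial step size drifts at any irrational rate. Both results have Riemannian versions.

## 1 Introduction

With a small constant step size, GD converges to a strict saddle only from a null set of initial points (Lee et al., 2016, 2019; Panageas and Piliouras, 2017). The proofs use the center stable manifold theorem, which concerns one smooth map. A line-search switches between many maps, and its choices depend discontinuously on the iterate.

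Muşat and Boumal (2025) get around this by forbidding the step size to increase while the gradient is small. A convergent trajectory then ends up using a single map, and the classical theory applies. The price is that the step size cannot grow again in the final phase, however flat the function becomes. This leads to the question studied here:

> *Does saddle avoidance survive, for every $C^2$ function, if the line-search never stops adapting?*

We show that it does, for two deterministic line-searches and a range of their parameters.

### 1.1 Saddle avoidance with growing trial steps in $\mathbb R^n$

Let $g_\alpha(x)=x-\alpha\nabla f(x)$. Fix $\tau,r\in(0,1)$ and an optional cap $A\in(0,\infty]$. A step size $\alpha$ is *acceptable* at $x$ if $\alpha\le A$ and

$$f(x)-f(g_\alpha(x))\ge r\alpha\|\nabla f(x)\|^2. \tag{1}$$

> **Algorithm 1** (GD with warm-started Armijo backtracking)
>
> **Input:** $x_0$, $\bar\alpha>0$, $\gamma>1$, $\tau,r\in(0,1)$, $A\in(0,\infty]$.
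>
> Set $\alpha\leftarrow\bar\alpha$. For $t=0,1,2,\dots$:
> 1. While $\alpha$ is not acceptable at $x_t$, set $\alpha\leftarrow\tau\alpha$.
> 2. Set $\alpha_t\leftarrow\alpha$ and $x_{t+1}\leftarrow g_{\alpha_t}(x_t)$.
> 3. Set $\alpha\leftarrow\gamma\alpha_t$.

With $A=\infty$, this is the full-batch case of the method of Vaswani et al. (2019, Alg. 1 with reset option 2). Nesterov (2013) uses the same kind of warm start.

**Definition 1.** A critical point of $f$ is a *strict saddle* if the Hessian there has a negative eigenvalue. An algorithm *avoids the strict saddles* of $f$ if the initial points from which it converges to one form a null set.

**Theorem 1.** *Let $f\colon\mathbb R^n\to\mathbb R$ be $C^2$. Let $\gamma>1$ be such that $\omega=\log\gamma/\log(1/\tau)$ is irrational, and assume one of the following:*

- **(H1)** *$\tau(1-r)\ge 3/4$;*
- **(H2)** *$\tau(1-r)>1/2$, $A=\infty$ and $\gamma\le\gamma_0$, where $\gamma_0>1$ depends only on $\tau$ and $r$.*

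*Then, for almost every $\bar\alpha>0$, Algorithm 1 avoids the strict saddles of $f$.*

For example, $(\tau,r,\gamma)$ can be $(0.8,10^{-4},2)$ or $(0.9,0.1,2)$. Since $\omega$ is irrational, no step size is ever used twice. The theorem remains true if the trial step is reset to $\bar\alpha$ whenever $\|\nabla f\|\ge\varepsilon$, for some $\varepsilon>0$. With that reset, the algorithm of Muşat and Boumal (2025) is the case $\gamma=1$, $A=\infty$.

The second method has no memory of earlier step sizes. Write $\{\cdot\}$ for the fractional part.

**Theorem 2.** *Let $f\colon\mathbb R^n\to\mathbb R$ be $C^2$, let $\tau(1-r)\ge3/4$ and let $\xi$ be irrational. Consider GD where $\alpha_t$ is the first of the numbers $\bar\alpha\tau^{\{t\xi\}+j}$, $j=0,1,2,\dots$, that satisfies (1) at $x_t$. For almost every $\bar\alpha>0$, this method avoids the strict saddles of $f$.*

The drift $\xi$ may be arbitrarily small. The value $\xi=0$ gives the textbook line-search about which Muşat and Boumal ask, and we make no claim for it. Also, their theorem for the stabilized method allows all $\tau$ and $r$, whereas ours do not reach $\tau=1/2$.

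### 1.2 Proof ideas

There are two obstacles. First, a trajectory has uncountably many possible sequences of step sizes, so one null set per sequence is not enough. Second, with large steps a direction of positive curvature can expand faster than the unstable directions for a long time and then contract. The linearized maps then need not have a dominated splitting.

To address both, we record how the gradient is distributed among the eigenspaces of the Hessian at the limit. A trajectory converging to a strict saddle turns out to have only three possible behaviors (Proposition 1):

- its step sizes tend to infinity;
- they follow an irrational rotation, outside a set of times of density zero; or
- its gradient concentrates on two eigenspaces.

Each behavior gives a dominated splitting. In the last two, irrationality of $\omega$ makes borderline Armijo tests rare, *whatever the spectrum*. Hence only $e^{o(N)}$ backtracking patterns of length $N$ occur (Lemma 5). A volume estimate, used in place of the center stable manifold theorem, gains an exponential factor on each pattern (Theorem 4). The passage from local to global uses the Luzin $N^{-1}$ argument of Muşat and Boumal (2025).

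### 1.3 Extension to the Riemannian case

On a Riemannian manifold $\mathcal M$ with a retraction $\mathrm R\colon \mathrm T\mathcal M\to\mathcal M$, set $g_\alpha(x)=\mathrm R_x(-\alpha\operatorname{grad}f(x))$ and use the Riemannian gradient in (1).

**Theorem 3.** *Let $\mathcal M$ be a real-analytic manifold with a Riemannian metric and a real-analytic retraction, and let $f\colon\mathcal M\to\mathbb R$ be $C^2$. Then Theorem 2 holds on $\mathcal M$, and so does Theorem 1 under (H1) with any finite cap $A$.*

### 1.4 Related work

**Prescribed step sizes.** Panageas et al. (2019) study vanishing step sizes near isolated saddles. Muşat and Boumal (2026) prove a non-autonomous center-stable set theorem that also handles non-isolated saddles. In both papers the schedule is the same for all initial points.

**Line-searches.** The closest work is that of Muşat and Boumal (2025), described above. Truong (2020) treats variants of backtracking whose step sizes are built from additional local information about $f$. Zeng et al. (2026) obtain saddle avoidance for a line-search method that uses the Hessian. Clément and Steinerberger (2026) analyze geometrically growing steps with restarts near a nondegenerate minimizer.

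**Sources of the techniques.** Viewing the normalized gradient as a probability distribution on the spectrum goes back to Akaike (1959), who proved concentration on two eigenvalues for exact line-search on convex quadratics. Lemma 2 adapts the passage from weak to uniform persistence in population dynamics (Butler et al., 1986; Freedman and Moson, 1990). Lemma 5 is in the spirit of the theorem of Buzzi (2001) that piecewise isometries have zero entropy. Invariant cones are classical (Katok and Hasselblatt, 1995, §6.2).

## 2 A null-set criterion for switched dynamical systems

Let $\mathbb R^n=E_0\oplus E_1\oplus F$ be an orthogonal splitting with $k=\dim E_1\ge1$. Let $P$ be the orthogonal projector onto $E=E_0\oplus E_1$, and consider the cone $\mathcal C=\{d:|d-Pd|\le|Pd|\}$. Let $B$ be an open ball, and let $V\colon B\to\mathbb R^n$ be a continuous map such that, for some $K$,

$$|x-y|\le K|V(x)-V(y)|\quad\text{whenever }x,y\in B\text{ and }x-y\in\mathcal C\cap E_0^\perp. \tag{2}$$

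Later, $V$ is the gradient and $E_0$ is either trivial or the kernel of the Hessian.

**Definition 2.** An invertible linear map $T\colon E\to E$ is a *model* for a $C^1$ map $\phi\colon B\to\mathbb R^n$ if

$$\|\mathrm D\phi(x)-TP\|\,\|T^{-1}\|\le1/4\quad\text{for all }x\in B. \tag{3}$$

If $\phi$ has a model, set $J(\phi)=2^{-n}\sup|\det T|$, where the supremum is over its models. This is finite since $\|T\|\le\frac43\|\mathrm D\phi(x)\|$.

**Theorem 4.** *Let $\mathcal F$ be a countable indexed family of maps that have models. Let $p\colon\mathcal F\times\mathcal F\to[0,1]$ satisfy $\sum_{\phi'}p(\phi,\phi')\le1/2$ for every $\phi$. Consider the points $y_0\in B$ for which there exist $C<\infty$ and $\phi_0,\phi_1,\ldots\in\mathcal F$ such that, for all $i\ge1$,*

$$y_i:=\phi_i(y_{i-1})\in B\quad\text{and}\quad|V(y_i)|^k\le C\prod_{h=1}^ip(\phi_{h-1},\phi_h)J(\phi_h). \tag{4}$$

*These points form a null set.*

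*Proof.* Let $T$ be a model for $\phi$, and let $D$ be an average of values of $\mathrm D\phi$. For $d\in\mathcal C$ we have $|d|\le\sqrt2|Pd|$, so (3) gives $|Dd-TPd|\le\frac12|TPd|$. Therefore

$$|PDd|\ge\tfrac12|TPd|\ge|Dd-PDd|. \tag{5}$$

This has two consequences. If $x-y\in\mathcal C\setminus\{0\}$, then $\phi(x)-\phi(y)\in\mathcal C\setminus\{0\}$. Also, $\mathrm D\phi(x)$ maps each subspace of dimension $\dim E$ contained in $\mathcal C$ onto another such subspace. When both are identified with $E$ through $P$, its Jacobian between them is at least $J(\phi)$.

It suffices to treat a fixed integer $C$ and a fixed $\phi_0$. Given $\phi_1,\dots,\phi_i$, write
$$\Phi=\phi_i\circ\dots\circ\phi_1,\qquad \bar p=\prod_hp(\phi_{h-1},\phi_h),\qquad \bar J=\prod_hJ(\phi_h).$$
Let $X$ be the set of $y_0\in B$ with $y_1,\dots,y_i\in B$ and $|V(y_i)|^k\le C\bar p\bar J$. It is $\sigma$-compact. For $z\in F$, let $X_z=\{e\in E:e+z\in X\}$ and $\Psi(e)=P\Phi(e+z)$. By the above, $\Psi$ is injective on $X_z$ and $|\det\mathrm D\Psi|\ge\bar J$ there.

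Any two points of $\Phi(X_z+z)$ differ by a vector of $\mathcal C$. If they have the same $E_0$-component, then by (2) they are within $2K(C\bar p\bar J)^{1/k}$ of each other. By Fubini's theorem, $\Psi(X_z)$ has volume at most $C'\bar p\bar J$ in $E$, where $C'$ does not depend on $i$, $z$ or the maps.

Changing variables and integrating over $z$ gives $\operatorname{vol}(X)\le C''\bar p$. The sum over all $\phi_1,\dots,\phi_i$ is at most $C''2^{-i}$. Let $i\to\infty$. ∎

## 3 The line-search near a strict saddle

In Sections 3 and 4, $f$ is $C^2$ and the parameters are as in Theorem 1. Either $\mathcal M=\mathbb R^n$ with $\mathrm R_x(v)=x+v$, or $A<\infty$. Set
$$\theta=2(1-r),\qquad b=\tau\theta.$$
Then $1<b<\theta<2$ and $\tau>1/2$. Under (H1), $b\ge3/2$ and $\tau>3/4$.

**Definition 3.** A *run* is a sequence $(x_t,\alpha_t)$ with $x_{t+1}=g_{\alpha_t}(x_t)$ such that, for all large $t$:

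- $\alpha_t=\gamma\tau^{j_t}\alpha_{t-1}$ for an integer $j_t\ge0$;
- $\alpha_t$ is acceptable at $x_t$;
- if $j_t\ge1$, then $\alpha_t/\tau$ is not acceptable at $x_t$.

Throughout this section, we fix a run that converges to a strict saddle $x^*$ without reaching it.

### 3.1 Spectral weights of the gradient

Work in a chart around $x^*$, and let $V$ be the gradient field in that chart. After a linear change of coordinates, the metric at $x^*$ is Euclidean and the Hessian $H=\mathrm DV(x^*)$ is diagonal. Let $\mu$ be the least modulus of a nonzero eigenvalue of $H$.

Write $v_t=V(x_t)\ne0$, and let $v^\lambda$ be the component of a vector $v$ in the eigenspace of $\lambda$. Define
$$w_t(\lambda)=\frac{|v_t^\lambda|^2}{|v_t|^2},\qquad m_t=\sum_\lambda\lambda w_t(\lambda),\qquad\kappa_t=\max\Big\{\frac1A,\frac{m_t}\theta\Big\}.$$

We have $\alpha_tv_t\to0$, either because this vector equals $x_t-x_{t+1}$ or because $A<\infty$. Since $V$ is $C^1$,

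$$v_{t+1}=(I-\alpha_tH)v_t+o(\alpha_t|v_t|). \tag{6}$$

The Hessian of $v\mapsto f(\mathrm R_x(v))$ tends to $H$ as $(x,v)\to(x^*,0)$. So, for $\alpha\in\{\alpha_t,\alpha_t/\tau\}$, condition (1) at $x_t$ reads $\alpha(m_t+o(1))\le\theta$. Hence

$$1/\alpha_t\ge\kappa_t-o(1),\qquad\text{and}\qquad\tau/\alpha_t\le\kappa_t+o(1)\ \text{ if }j_t\ge1. \tag{7}$$

If $j_t=0$, the step size is multiplied by $\gamma$. It follows that

$$\limsup_t\tau/\alpha_t\le\limsup_t\kappa_t. \tag{8}$$

In particular, the step sizes are bounded away from zero.

Call an eigenvalue *active* if $\limsup_tw_t(\lambda)>0$, and *persistent* if $\liminf_tw_t(\lambda)>0$.

**Lemma 1.** *No negative eigenvalue is active.*

*Proof.* Suppose one is. Let $v^-=\sum_{\lambda<0}v^\lambda$ and
$$Q(v)=\sum_{\lambda<0}\frac K{|\lambda|}|v^\lambda|^2-\sqrt K\,|v^0|^2-\sum_{\lambda>0}\frac1\lambda|v^\lambda|^2.$$
Fix $K$ so large that $Q(v_t)>0$ infinitely often and $K-1\ge\sqrt K/\mu$. When $Q(v_t)>0$, we have $|v_t^0|^2\le(K-1)|v_t^-|^2$ and $|v_t|\le C|v_t^-|$. At such times,
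$$
\begin{aligned}
\frac{Q((I-\alpha_tH)v_t)-Q(v_t)}{\alpha_t}
&=(2-\alpha_tm_t)|v_t|^2-2|v_t^0|^2+(K-1)\sum_{\lambda<0}(2-\alpha_t\lambda)|v_t^\lambda|^2\\
&\ge(K-1)\mu\alpha_t|v_t^-|^2-o(\alpha_t|v_t|^2),
\end{aligned}
$$
where we used (7). As $\alpha_t$ is bounded below, the error in (6) changes $Q$ by $o(\alpha_t^2|v_t|^2)$. Thus, for large $t$, $Q(v_t)>0$ implies $Q(v_{t+1})>Q(v_t)$. This contradicts $v_t\to0$. ∎

Let $\ell$ and $L$ be the smallest and largest active eigenvalues, so that $0\le\ell\le L$. If $L>0$, we normalize so that $L=1$, by dividing $f$ by $L$ and multiplying $A$ and the step sizes by $L$. This changes neither the iterates nor the products $\alpha_t\lambda$.

### 3.2 Limit orbits

A *limit orbit* is a finite pointwise limit $(a_s,u_s)_{s\ge0}$ of shifted sequences $(\alpha_{t_i+s},w_{t_i+s})_{s\ge0}$ with $t_i\to\infty$. One can be extracted whenever $(\alpha_{t_i})$ is bounded. With the index $s$, the symbols $m_s,\kappa_s,j_s$ refer to the limit orbit. The weights $u_s$ are supported on active eigenvalues. By (6) and (7),

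$$\sigma_s^2\,u_{s+1}(\lambda)=(1-a_s\lambda)^2u_s(\lambda),\qquad\text{where }\sigma_s=\lim_i\frac{|v_{t_i+s+1}|}{|v_{t_i+s}|}, \tag{9}$$

$$a_s\kappa_s\le1,\qquad\text{and}\qquad a_s\kappa_s\ge\tau\ \text{ if }j_s\ge1. \tag{10}$$

Thus (8) also holds along limit orbits. Put $\Pi_N(\lambda)=\prod_{s=0}^{N-1}|1-a_s\lambda|$.

If the step sizes of the run are bounded, limit orbits extend to $s\in\mathbb Z$. The two-sided limits form a compact shift-invariant set $\Omega$. Windows of the run of any fixed length approach the set of windows of $\Omega$. On $\Omega$, times with $j_s\ge1$ occur with bounded gaps. We use three further facts about $\Omega$.

**Domination.** Write $\lambda\prec\lambda'$ if there are $C,c>0$ with $\Pi_N(\lambda)\le Ce^{-cN}\Pi_N(\lambda')$ on $\Omega$ for all $N$. If $\lambda'$ is persistent and $a_0\lambda'\ne1$ on $\Omega$, then (9) gives

$$u_0(\lambda)\le C\prod_{s=-N}^{-1}\frac{(1-a_s\lambda)^2}{(1-a_s\lambda')^2}\quad\text{for all }N. \tag{11}$$

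In that case, no $\lambda\prec\lambda'$ is active.

**Rotation.** For $U>0$, let $[a]_U$ be the element of $a\tau^{\mathbb Z}$ in $(\tau U,U]$. Then $a\le[a]_U$ if $a\le U$, and $a\ge[a]_U$ if $a>\tau U$. Let $\pi_U$ be the log-uniform law on $[\tau U,U]$. Modulo $\log\tau$, the sequence $\log a_s$ follows an irrational rotation. Hence $[a_s]_U$ is equidistributed for $\pi_U$. Under any shift-invariant probability measure $\nu$ on $\Omega$, the variable $[a_0]_U$ has law $\pi_U$, and in particular $a_0$ has no atoms.

**Uniform averages.** If $\varphi\colon\Omega\to[-\infty,\infty)$ is upper semicontinuous, then

$$\limsup_{N\to\infty}\ \sup_\Omega\ \frac1N\sum_{s<N}\varphi\circ\mathrm{shift}^s\le\sup_\nu\int\varphi\,d\nu, \tag{12}$$

because weak limits of empirical measures are invariant.

**Proposition 1.** *The run is of one of three types.*

- **Unbounded:** *$A=\infty$ and $\alpha_t\to\infty$.*
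- **Steady:** *the step sizes are bounded, and there is $U$ such that $a_0>U/2$ on $\Omega$ and $a_0$ has law $\pi_U$ under every invariant measure.*
- **Bimodal:** *the step sizes are bounded, the only active eigenvalues are $\ell$ and $1$, both are persistent, and $a_0\ell<1<a_0$ on $\Omega$. Every $\lambda\in(\ell,1)$ satisfies $\lambda\prec\ell$ or $\lambda\prec1$.*

The proof takes the next three subsections. If $L/\theta\le1/A$, then $\kappa_t\to1/A$. By (7) and (8), the run is then unbounded if $A=\infty$, and steady with $U=A$ otherwise.

So, until the end of Section 3.5, **assume $L=1$ and $A>\theta$**. By (8), every limit orbit then satisfies $a_s\ge b>1$. For $0\le\lambda<1$ and $a>1$,

$$h_\lambda(a):=\frac{|1-a\lambda|}{a-1}\le\max\Big\{\lambda,\frac{1-a\lambda}{a-1}\Big\}. \tag{13}$$

The last fraction decreases in $a$. It is less than $1$ exactly when $\lambda>2/a-1$.

### 3.3 Persistence of the largest active eigenvalue

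**Lemma 2.** *Let $\lambda=1$, or let $\lambda=\ell$ and assume that the step sizes are bounded with $a_0\ell<1$ on $\Omega$. If $\lambda$ is not persistent, then for every small $c>0$ there is a limit orbit with $u_0(\lambda)>0$ and $0<u_s(\lambda)\le c$ for all $s\ge1$.*

*Proof.* Let $c<\limsup_tw_t(\lambda)$. Choose $t_i'\to\infty$ with $w_{t_i'}(\lambda)\to0$. Let $t_i$ be the last time before $t_i'$ at which the weight of $\lambda$ is at least $c$. Then $t_i\to\infty$. The sequence $(\alpha_{t_i})$ is bounded: for $\lambda=1$, this follows from (7) and $m_{t_i}\ge c-o(1)$.

Extract a limit orbit. It has $u_0(\lambda)\ge c$ and $a_s\lambda\ne1$, so $u_s(\lambda)>0$ for all $s$ by (9). Therefore $t_i'-t_i\to\infty$, which gives $u_s(\lambda)\le c$ for $s\ge1$. ∎

**Lemma 3.** *If $A\ge3$, then $1$ is persistent. For every $A>\theta$, the step sizes are bounded.*

*Proof.* If $A\ge3$, then $\tau A>2$ under either hypothesis. Suppose $1$ is not persistent. Take an orbit from Lemma 2 with $2c<b-1$, and let $\beta=\liminf_sa_s\in[b,\infty]$. By (9) and (13), $u_s(\lambda)\to0$ whenever $2/\beta-1<\lambda<1$.

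If $\beta>2$, this gives $u_s(1)\to1$, which is false. So $\beta\le2$ and $\limsup_sm_s\le2/\beta-1+c$. Since $\tau/\beta>1/A$, inequality (8) gives $b\le2-\beta+c\beta\le1+2c$, a contradiction.

Persistence and (7) bound the step sizes. If $A<3$, the cap bounds them. ∎

### 3.4 Ordering the eigenvalues

**Lemma 4.** *There is $\lambda_0\in(0,1/\theta)$ such that $\lambda\prec1$ for all $\lambda\in(\lambda_0,1)$. If $\ell\le\lambda_0$, then moreover $a_0\ell<1$ on $\Omega$, and $\lambda\prec\ell$ for all $\lambda\in(\ell,\lambda_0]$.*

We prove this here under (H1), and in Appendix A under (H2). Both proofs use the following inequality, valid for $a>1$ and $K\ge1$:

$$\prod_{s=0}^{K-1}(\gamma^sa-1)^2\ge(a-1)^2\big[(a-1)(\gamma^Ka-1)\big]^{K-1}. \tag{14}$$

To obtain it, pair the indices $s$ and $K-s$, and use $\gamma^s+\gamma^{K-s}\le1+\gamma^K$.

*Proof under (H1).* Take $\lambda_0=1/3$. Since $a_s\ge3/2$, the first claim follows from (13). The other claims follow once we show that $a_0<3$ on $\Omega$, because then $0<1-a_0\lambda<1-a_0\ell$ on this compact set for $\ell<\lambda\le1/3$.

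The bound is clear if $A<3$, so let $A\ge3$. By Lemma 3 and (11), the active eigenvalues other than $1$ lie in $[0,1/3]$. Call a time $s$ *tight* if $a_sm_s\ge b$. By (10), a time with $j_s\ge1$ is tight or has $a_s\ge\tau A>9/4$.

Suppose some orbit has a step of size at least $3$. If all earlier steps were at least $9/4$, then (11) and (13) would put all the weight on $1$ at that time. The step would then be at most $\theta$, which is false. So some earlier step is below $9/4$. The last time with $j_s\ge1$ up to that earlier step is tight, and its step is below $3$.

Move forward from there to the first step of size at least $3$, then back to the last tight time strictly before it. After a shift, we obtain $N\ge1$ such that:

- time $0$ is tight, and no time in $(0,N)$ is;
- $a_s<3$ for $0\le s<N$, and $a_N\ge3$.

Let $K$ be least with $\gamma^Ka_0\ge3$, so that $1\le K\le N$. If $0<s<N$ and $j_s\ge1$, then $a_s\ge\tau A$ and $\gamma a_{s-1}\ge A\ge3$. Hence $a_s=\gamma^sa_0$ for $s<K$, and $a_s>2$ for $K\le s<N$. Since $(a_0-1)(\gamma^Ka_0-1)\ge1$, inequality (14) gives
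$$\Pi_N(1)^2\ge(a_0-1)^2\ge2(a_0-3/2).$$
For $0\le\lambda\le1/3$ we have $\Pi_N(\lambda)^2\le1-a_0\lambda$. Tightness at time $0$ now yields
$$\Pi_N(1)^2u_0(1)\ge2\sum_{\lambda\le1/3}(3/2-a_0\lambda)u_0(\lambda)\ge2\sum_{\lambda\le1/3}\Pi_N(\lambda)^2u_0(\lambda).$$
By (9), $u_N(1)\ge2/3$. Thus $a_Nm_N\ge2>\theta$, contradicting (10). ∎

### 3.5 Proof of Proposition 1

If $\ell>\lambda_0$, every active $\lambda\ne1$ satisfies $\lambda\prec1$. Lemma 2 then shows that $1$ is persistent, and (11) shows that it is the only active eigenvalue. So $\kappa_t\to1/\theta$, and the run is steady with $U=\theta$.

Now let $\ell\le\lambda_0$. With the convention $1/0=\infty$, define
$$\psi(a)=\log\frac{a-1}{1-a\ell}\quad(1<a<1/\ell),\qquad\Delta(U)=\int\psi\,d\pi_U\quad(\theta\le U<1/\ell).$$
Both functions are continuous and strictly increasing, and $\Pi_N(1)/\Pi_N(\ell)=\exp\sum_{s<N}\psi(a_s)$. Note that $A<3$ implies (H1), so that $\lambda_0=1/3$ and $\Delta(A)$ is defined. Say that the cap *binds* if $A<3$ and $\Delta(A)\le0$.

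**Step 1: if the cap does not bind, then $1$ is persistent.** By Lemma 3, we may assume $A<3$ and $\Delta(A)>0$. Suppose the claim fails, and take an orbit from Lemma 2 with $c<1/6$.

The weights of the eigenvalues in $(1/3,1)$ tend to zero. So eventually $m_s<1/2$, and hence $\kappa_s=1/A$. By (10), $a_s\in[\tau A,A]$ for large $s$, so $\frac1N\sum_{s<N}\psi(a_s)\to\Delta(A)>0$. With Lemma 4, this gives $u_s(1)\to1$, a contradiction.

**Step 2: if $\Delta(\theta)<0$, then $\ell$ is persistent.** Suppose not. Take an orbit from Lemma 2, with $c$ so small that $U=\theta/(1-2c)$ satisfies $U<1/\ell$ and $\Delta(U)<0$.

The weights of the eigenvalues in $(\ell,\lambda_0]$ tend to zero. So do those in $(\lambda_0,1)$. Indeed, if the cap does not bind, these eigenvalues are inactive by Step 1 and (11). If it binds, then $a_s\le[a_s]_A$ gives $\Pi_N(1)\le e^{o(N)}\Pi_N(\ell)$, and we use $\lambda\prec1$.

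Thus eventually $u_s(1)\ge1-2c$, and so $a_s\le U$. It follows that $\limsup_N\frac1N\sum_{s<N}\psi(a_s)\le\Delta(U)<0$. Hence $u_s(1)\to0$, a contradiction.

**Step 3: conclusion.** If the cap does not bind and $\Delta(\theta)<0$, the run is bimodal by Steps 1 and 2, Lemma 4 and (11).

For the two remaining cases, let $\nu$ be ergodic and set $\chi(\lambda)=\int\log|1-a_0\lambda|\,d\nu$. If $\lambda'\in\{\ell,1\}$ is persistent and $\chi(\lambda)<\chi(\lambda')$, then $u_0(\lambda)=0$ almost surely, by (11) and Birkhoff's theorem.

*Suppose $\Delta(\theta)\ge0$.* As $A>\theta$, the cap does not bind, so $1$ is persistent. Almost surely $a_0\ge[a_0]_\theta$. If this were strict with positive probability, then $\chi(1)-\chi(\ell)>\Delta(\theta)\ge0$. By Lemma 4, we would have $u_0(1)=1$ and hence $a_0\le\theta$ almost surely, a contradiction. So $a_0$ has law $\pi_\theta$. Also, $a_0\ge b>\theta/2$ on $\Omega$.

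*Suppose the cap binds.* Then $\Delta(\theta)<0$, so $\ell$ is persistent. We have $a_0\le[a_0]_A$. If this were strict with positive probability, then $\chi(1)-\chi(\ell)<\Delta(A)\le0$. Almost surely, we would have $u_s(\ell)=1$ and $\kappa_s=1/A$ for all $s$, and hence $a_0>\tau A$, a contradiction. So $a_0$ has law $\pi_A$. Also, $a_0\ge3/2>A/2$ on $\Omega$.

By ergodic decomposition, the run is steady in both cases. ∎

### 3.6 Counting backtracking patterns

For a steady or bimodal run, let $\mathcal W_N$ be the set of words $(j_1,\dots,j_N)$ that occur in $\Omega$. The letters take at most $M$ values, for some finite $M$.

**Lemma 5.** *We have $|\mathcal W_N|=e^{o(N)}$.*

*Proof.* We first isolate the borderline decisions. For $\delta\ge0$, define closed subsets of $\Omega$ by
$$
D_\delta=\begin{cases}\{a_0\notin(e^\delta\tau U,\,e^{-\delta}U)\}&\text{(steady)},\\ \{\operatorname{dist}(\log(a_0\kappa_0),\,\mathbb Z\log\tau)\le\delta\}&\text{(bimodal)}.\end{cases}
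$$
We claim that $\nu(D_0)=0$ for every invariant $\nu$. This is clear in the steady case.

In the bimodal case, let $y_s=u_s(1)/u_s(\ell)$. By Poincaré recurrence, almost every orbit in $D_0$ returns to $D_0$ at some time $N\ge1$. If $\kappa_0$ or $\kappa_N$ equals $1/A$, then $a_0$ lies in the countable set $A\gamma^{\mathbb Z}\tau^{\mathbb Z}$. Otherwise $ca_0m_0=c'a_0m_N=\theta$ for some $c,c'\in\gamma^{\mathbb Z}\tau^{\mathbb Z}$, that is,
$$y_0(ca_0-\theta)=\theta-c\ell a_0,\qquad y_N(c'a_0-\theta)=\theta-c'\ell a_0.$$
Moreover, $y_N=y_0\,G(a_0)^2/G(\ell a_0)^2$, where $G(z)=\prod_{s<N}(1-c_sz)$ and $c_s=a_s/a_0\in\gamma^{\mathbb Z}\tau^{\mathbb Z}$. Eliminating $y_0$ shows that $z=a_0$ solves
$$(\theta-c\ell z)(c'z-\theta)\,G(z)^2=(cz-\theta)(\theta-c'\ell z)\,G(\ell z)^2.$$
This polynomial equation is not an identity: as $z\to\infty$, the right side divided by the left tends to $\ell^{2N}\ne1$. There are only countably many such equations, and $a_0$ has no atoms. The claim follows.

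Fix $\eta\in(0,1/2)$. By weak compactness, there is $\delta>0$ with $\sup_\nu\nu(D_\delta)<\eta$. Call a time $s$ *borderline* if the orbit shifted by $s$ is in $D_\delta$. By (12), for large $N$, each orbit has at most $\eta N$ borderline times in $\{1,\dots,N\}$.

Partition the bounded range of $\log a_0$, or of $(\log a_0,\log y_0)$ in the bimodal case, into $O(N^4)$ cells of diameter at most $N^{-2}$. We show that for large $N$ the word is determined by the cell, the borderline times, and the letters at those times.

Take two orbits with the same such data. Suppose their letters $j_1,\dots,j_{s-1}$ agree and $s\le N$ is not borderline. For $i<s$, their values of $\log a_i$ differ by at most $N^{-2}$.

- In the steady case, both steps at time $s$ lie in $(e^\delta\tau U,e^{-\delta}U)$. This forces the same letter $j_s$.
- In the bimodal case, $\log y_s=\log y_0+2\sum_{i<s}\psi(a_i)$. On the compact ranges involved, $\psi$ is Lipschitz and $\log\kappa_s$ is a Lipschitz function of $\log y_s$. So the two values of $\log(\gamma a_{s-1}\kappa_s)$ differ by $O(1/N)$. As $s$ is not borderline, they lie between the same consecutive points of $\mathbb Z\log\tau$. By (10), $j_s$ is the least $j\ge0$ with $\tau^j\gamma a_{s-1}\kappa_s<1$, so the letters agree.

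By induction, $|\mathcal W_N|\le O(N^4)\sum_{i\le\eta N}\binom NiM^i$. The exponential growth rate of this bound tends to zero with $\eta$. ∎

## 4 Saddle avoidance with backtracking

We first extract a dominated splitting. For a block $\mathbf a=(\alpha_t,\dots,\alpha_{t+N-1})$, write
$$\Pi_{\mathbf a}(\lambda)=\prod_{s<N}|1-\alpha_{t+s}\lambda|,\qquad g_{\mathbf a}=g_{\alpha_{t+N-1}}\circ\dots\circ g_{\alpha_t}.$$

**Lemma 6.** *For a steady or bimodal run, there are $c>0$ and a set $S$ of eigenvalues, containing the negative ones, with the following property. For every large $N$, there are numbers $\rho_t>0$, bounded away from zero, such that for all large $t$ the block $\mathbf a$ starting at $t$ satisfies*

$$\Pi_{\mathbf a}(\lambda)\ge e^{cN}\rho_t\quad(\lambda\in S),\qquad\Pi_{\mathbf a}(\lambda)\le\rho_t\quad(\text{other eigenvalues}). \tag{15}$$

*Moreover, $\rho_t\ge1$ in the steady case, and $|v_{t+N}|\le\rho_t|v_t|$ in the bimodal case.*

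*Proof.* It suffices to prove strict versions of these inequalities on $\Omega$. By compactness, they then hold for late windows of the run.

In the steady case, let $\chi(\lambda)=\int\log|1-a\lambda|\,d\pi_U(a)$, and let $S$ be the set of eigenvalues with $\chi(\lambda)>0$. If $\lambda\in S$, then $\lambda<0$ or $U\lambda>2$. Since $a_0>U/2$, the function $\log|1-a_0\lambda|$ is then finite and continuous on $\Omega$. For other $\lambda$ it is upper semicontinuous. Take $0<2c<\min_S\chi$ and $\rho_t=e^{cN}$. Apply (12) to this function for $\lambda\notin S$, and to its negative for $\lambda\in S$.

In the bimodal case, let $S$ be the set of eigenvalues outside $[\ell,1]$. By (9) and persistence, the quantities $\Pi_N(\ell)$, $\Pi_N(1)$ and $\sigma_0\cdots\sigma_{N-1}$ are comparable, uniformly in $N$ and on $\Omega$. Since $a_0\ell<1<a_0$, we have $\ell\prec\lambda$ for $\lambda<\ell$, and $1\prec\lambda$ for $\lambda>1$. Eigenvalues in $(\ell,1)$ are dominated by $\ell$ or by $1$. So $\rho_t=C\,\Pi_{\mathbf a}(1)$ works for a large $C$ and a small $c$, both independent of $N$. ∎

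A map has the *Luzin $N^{-1}$ property* if preimages of null sets are null.

**Theorem 5.** *Let $\Lambda\subset(0,\infty)$ be countable, and suppose $g_\alpha$ has the Luzin $N^{-1}$ property for each $\alpha\in\Lambda$. The initial points of runs with step sizes in $\Lambda$ that converge to a strict saddle form a null set.*

*Proof.* **A countable list of null sets.** Choose a chart from a fixed countable atlas (the identity chart for $\mathbb R^n$), composed with a rational invertible linear map. Choose a splitting $E_0\oplus E_1\oplus F$ into coordinate subspaces with $E_1\ne0$. Choose a rational ball $B$ on which the gradient field $V$ satisfies (2). Finally, choose a family of one of two kinds.

(I) Given $N$ and a nonempty finite set $\mathcal W\subset\mathbb N^N$, take the maps $g_{\mathbf a}$ with $\mathbf a\in\Lambda^N$ that send $B$ into the chart and have a model. Set $p(\mathbf a,\mathbf a')=1/(2|\mathcal W|)$ if $\mathbf a'$ is generated from the last entry of $\mathbf a$ by a word of $\mathcal W$, through the rule $\alpha\mapsto\gamma\tau^j\alpha$. Otherwise set $p=0$.

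(II) For $\mathcal M=\mathbb R^n$, take the maps $g_\alpha$ with $\alpha\in\Lambda$ and $\alpha\ge4(1-\sqrt\tau)^{-2}$ that have a model. Set $p(\alpha,\alpha')=1/\sqrt{\alpha'}$ if $\alpha'\in\gamma\alpha\tau^{\mathbb Z}$. Otherwise set $p=0$.

In both cases the rows of $p$ sum to at most $1/2$, so Theorem 4 gives a null set. There are countably many choices. Let $X$ be the union of these null sets and the set of strict saddles. The latter is null too, because each strict saddle is a regular zero of some component of $V$.

**Every run converging to a strict saddle meets $X$.** We may assume that the run does not reach its limit. Use the coordinates of Section 3.1, in which $\mathrm Dg_\alpha(x^*)=I-\alpha H$.

Suppose first that the run is steady or bimodal. Let $E_1$ be the sum of the eigenspaces of the nonzero eigenvalues in $S$. Let $E_0=\ker H$ if $0\in S$, and $E_0=0$ otherwise. By Lemma 5, we can fix $N$ in Lemma 6 so that
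$$e^{cN}\ge\max\{8,\,2^{n+1}|\mathcal W_N|\}.$$
For a late block $\mathbf a$ starting at $t$, let $T_{\mathbf a}$ be the restriction of $\mathrm Dg_{\mathbf a}(x^*)$ to $E$. By (15) and $\Pi_{\mathbf a}(0)=1$,
$$\|\mathrm Dg_{\mathbf a}(x^*)-T_{\mathbf a}P\|\,\|T_{\mathbf a}^{-1}\|\le1/8,\qquad|\det T_{\mathbf a}|\ge e^{cN}\rho_t^k.$$
Also, $|Hd|\ge\mu|d|/\sqrt2$ for $d\in\mathcal C\cap E_0^\perp$.

The late blocks lie in a compact set, and $\|T_{\mathbf a}^{-1}\|$ is bounded. So we can pass to nearby rational coordinates and a small rational ball containing $x^*$, on which (2) holds and the same matrices $T_{\mathbf a}$ are models. For large $t$, the word of the block lies in $\mathcal W_N$. With family (I) and $\mathcal W=\mathcal W_N$, consecutive late blocks therefore satisfy $pJ\ge\rho_t^k$. The last sentence of Lemma 6 now gives (4) for $y_i=x_{t+iN}$, with $t$ large. So $x_t\in X$.

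Suppose now that the run is unbounded, so that $\mathcal M=\mathbb R^n$. Let $E_0=0$, let $E_1$ be the range of $H$, and let $T_\alpha=-\alpha H|_{E_1}$. Then
$$\|\mathrm Dg_\alpha(x)-T_\alpha P\|\,\|T_\alpha^{-1}\|\le\frac{1/\alpha+\|\mathrm DV(x)-H\|}\mu.$$
In nearby rational coordinates and on a small rational ball, (2) holds and $T_\alpha$ is a model for all large $\alpha$. With family (II), $pJ\ge2^{-n}(\mu\alpha_t)^k/\sqrt{\alpha_t}\ge1$ for large $t$. So (4) holds along a tail of the run, and again $x_t\in X$.

**From local to global.** The initial point lies in $g_{\mathbf a}^{-1}(X)$ for some finite sequence $\mathbf a$ in $\Lambda$. There are countably many such sequences, and each preimage is null. ∎

*Proof of Theorems 1, 2 and 3.* We use the following result of Muşat and Boumal (2025, Lem. 2 and Thm. 8). If $f$ is $C^2$ on $\mathbb R^n$, or on a real-analytic manifold with a Riemannian metric and a real-analytic retraction, then $g_\alpha$ has the Luzin $N^{-1}$ property for almost every $\alpha>0$. Consequently, for any countable $\Gamma\subset(0,\infty)$ and almost every $\bar\alpha$, the set $\Lambda=\bar\alpha\Gamma$ meets the hypothesis of Theorem 5.

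Algorithm 1 produces runs with step sizes in $\bar\alpha\gamma^{\mathbb Z}\tau^{\mathbb Z}$. This proves Theorem 1 and its Riemannian version. Resets at times when $\|\nabla f\|\ge\varepsilon$ make no difference, since Definition 3 constrains only the tail.

For Theorem 2 and its Riemannian version, the step sizes lie in $\bar\alpha\tau^{\xi\mathbb Z+\mathbb Z}$. Set $A=\bar\alpha$. Then $\alpha_t$ is acceptable, while $\alpha_t/\tau$ either failed (1) or exceeds $A$. Along a convergent sequence the step sizes are bounded below, because all sufficiently small steps satisfy (1) near the limit. So the ratios $\alpha_t/\alpha_{t-1}\in\tau^{\xi+\mathbb Z}$ are at most $\gamma=\tau^{\xi-q}$ for some integer $q>\xi$. The sequence is a run for this $\gamma$, and $\omega=q-\xi$ is irrational. Apply Theorem 5 for each $q$ and take the union. ∎

## 5 Perspectives

The proof leaves three questions unanswered.

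- **Halving the step size.** The condition $\tau(1-r)>1/2$ prevents a step from cancelling the component of the gradient along the largest active eigenvalue. Lemmas 2 and 3 depend on this. We do not know whether Theorem 1 holds for $\tau=1/2$.
- **Faster growth.** For $1/2<\tau(1-r)<3/4$, we need $\gamma$ close to $1$ only in Lemma 4. Is some restriction on $\gamma$ necessary there?
- **Other adaptive methods.** Theorem 4 makes no assumption on the rule that selects the maps. It may apply to other algorithms with discrete branching, if their branching patterns can be counted.

## Appendix A. About slow growth: Lemma 4 under (H2)

Here $A=\infty$. By Lemma 3, the eigenvalue $1$ is persistent and the step sizes are bounded. Take $\lambda_0=1/(b\theta)$. In this appendix, the constants $C,c$ and all conditions of the form "$\gamma$ is close to $1$" depend **only on $\tau$ and $r$**. These finitely many conditions define $\gamma_0$.

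On an orbit in $\Omega$, a *landing* is a time with $j_s\ge1$. At a landing, (10) gives $a_sm_s\ge b$ and $\gamma a_{s-1}\ge\theta$. A *sweep* runs from one landing up to, but not including, the next.

A window of length $N$ contains at most $\sum j_s=\omega N+O(1)$ landings. This gives the following principle.

**(P)** Suppose $a_0\lambda'\ne1$ on $\Omega$, and the products over every sweep satisfy $\Pi(\lambda)\le Ce^{-cK}\Pi(\lambda')$, where $K$ is the length of the sweep and $C\ge1$. Then $\lambda\prec\lambda'$ as soon as $\omega\log C<c$.

**Step 1: a product estimate.** Let $0<\lambda<1$ and $0\le K\le N$. Suppose that $a_s=\gamma^sa_0<1/(b\lambda)$ for $0\le s<K$, that $\gamma^Ka_0\ge1/(b\lambda)$, and that $a_s\ge1/(b\lambda)$ for $K\le s<N$. We claim that

$$\Pi_N(\lambda)^2\le(b-1)^{-2}\lambda^{N-1}\,\Pi_N(1)^2. \tag{A.1}$$

The identity
$$(1-\lambda x)(1-\lambda y)-\lambda(x-1)(y-1)=(1-\lambda)(1-\lambda xy)$$
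shows that $h_\lambda(x)h_\lambda(y)\le\lambda$ whenever $x,y\in(1,1/\lambda]$ and $\lambda xy\ge1$. This applies to $(a_s,a_{K-s})$ for $0<s<K$. Together with (13), it also gives $h_\lambda(a_s)^2\le\lambda$ for $K\le s<N$. Finally, $h_\lambda(a_0)\le1/(b-1)$ if $K\ge1$. Multiplying these bounds proves (A.1).

Now let $\lambda\in(\lambda_0,1)$. If $\lambda>2/b-1$, then $\lambda\prec1$ by (13). Otherwise $\lambda\le2/b-1<1$, and (A.1) applies to every sweep because $\theta>1/(b\lambda)$. Then (P) gives $\lambda\prec1$.

This is the first claim of Lemma 4. By (11), the active eigenvalues other than $1$ are at most $\lambda_0$. From now on, assume $\ell\le\lambda_0$.

**Step 2: the weight of $1$ at landings.** Let $Z$ be the supremum of $1/(a_su_s(1))$ over all landings in $\Omega$. It is finite by persistence. Call an active $\lambda\ne1$ *fast* at time $s$ if $a_s\lambda\ge b^{-1/2}$, and *slow* otherwise.

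Let $\lambda$ be fast at time $s$. If no earlier landing has a step below $1/(b\lambda)$, then no earlier step is below $1/(b\lambda)$. In that case $u_s(\lambda)=0$, by (A.1) and (11).

Otherwise, let $s-N$ be the last such landing. Then $\gamma^N\ge\sqrt b$, so $N\ge N_0:=\log b/(2\log\gamma)$. We may assume $N_0\ge2$. Estimate (A.1) applies to the times from $s-N$ to $s-1$, and $1/u_{s-N}(1)\le Za_{s-N}\le Z/\lambda$. Hence
$$\frac{u_s(\lambda)}{u_s(1)}\le(b-1)^{-2}\lambda_0^{N-2}\,Z\,u_{s-N}(\lambda).$$
Group the fast eigenvalues by their value of $N$ and sum. Their total weight is at most $\epsilon Zu_s(1)$, where
$$\epsilon=(b-1)^{-2}\sum_{N\ge N_0}\lambda_0^{N-2}\longrightarrow0\quad\text{as }\gamma\to1.$$
At a landing, $b\le a_sm_s\le1+a_su_s(1)(1+\epsilon Z)$. Thus $Z\le(1+\epsilon Z)/(b-1)$. For $\gamma$ close to $1$, we obtain $Z\le2/(b-1)$ and $1+\epsilon Z\le b^{1/4}$.

At all times, $u_s(1)\le m_s\le\theta/a_s$. Therefore

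$$a_s\ge\sqrt b\,\theta\quad\Longrightarrow\quad\text{the slow eigenvalues have total weight at least }1-b^{-1/4}. \tag{A.2}$$

If $a_s\ell\ge b^{-1/2}$, then no eigenvalue is slow, and yet $a_s\ge\sqrt b\,\theta$. This contradicts (A.2). So $a_0\ell<b^{-1/2}$ on $\Omega$, which gives the second claim of Lemma 4.

**Step 3: a uniform bound on the steps.** Let a sweep start at time $0$, and let $s$ be a time in it with $a_s\ge\sqrt b\,\theta$. An eigenvalue $\lambda$ that is slow at $s$ satisfies $\Pi_s(\lambda)\le\Pi_s(\ell)$. By (9) and (A.2),

$$\frac{\Pi_s(1)^2}{\Pi_s(\ell)^2}\le\frac{u_s(1)}{(1-b^{-1/4})\,u_0(1)}\le\frac{\theta Z}{1-b^{-1/4}}\le C. \tag{A.3}$$

Let $a_*$ be the largest step in $\Omega$, attained at time $s$ of a sweep starting at $0$. Since $a_0\le\gamma\tau a_*$, we have $s\ge1/\omega-1\ge2$ for $\gamma$ close to $1$. If $a_*\ge\sqrt b\,\theta$, then (14), (A.3) and $\Pi_s(\ell)\le1$ give
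$$(b-1)^2\big[(b-1)(a_*-1)\big]^{s-1}\le C.$$
In all cases, therefore, $a_*\le C$ for a larger constant $C$.

**Step 4: the intermediate eigenvalues.** Let $\ell<\lambda\le\lambda_0$. If $a_*\lambda\le1$, then $0\le1-a_0\lambda<1-a_0\ell$ on $\Omega$, and $\lambda\prec\ell$.

Otherwise, $\lambda-\ell\ge(1-b^{-1/2})/a_*\ge c$. Consider a sweep of length $K$.

- If its steps are all at most $1/\lambda$, then each has $(1-a_s\lambda)/(1-a_s\ell)\le1-c$. So $\Pi(\lambda)\le(1-c)^K\Pi(\ell)$.
- If its last step exceeds $1/\lambda\ge b\theta$, then (A.1) gives $\Pi(\lambda)\le C\lambda_0^{K/2}\Pi(1)$. Apply (A.3) at the last step. The remaining factor $(a_s-1)/(1-a_s\ell)$ is at most $a_*/(1-b^{-1/2})$. So $\Pi(1)\le C\,\Pi(\ell)$ over the whole sweep.

Principle (P) gives $\lambda\prec\ell$, which is the last claim of Lemma 4. ∎
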